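# The Exact Convergence Threshold of the Adaptive Momentum Coefficient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much adaptivity the Adaptive Momentum Coefficient method (AMoC) can tolerate on smooth convex functions. The method multiplies its momentum term by $\mu(1+\beta\cos\phi_t)$, where $\phi_t$ is the angle between the previous update and the negative gradient. Its known guarantee concerns a weighted average of the iterates and needs $\beta$ to be small depending on the number of iterations. For $\mu\in[0,1)$ and $\beta\in[0,1]$, we show that the exact condition is $\mu(1+\beta)\le1$. Under this condition, the last iterate satisfies a dimension-free $O(1/T)$ bound, with a learning rate and a constant that do not depend on $\beta$. The iterates converge, the asymptotic rate is $o(1/T)$, and the rate is linear under strong convexity. This includes the boundary case, where the coefficient can equal one. When $\mu(1+\beta)>1$, no learning rate is safe: for each one, we construct a smooth strongly convex function on which AMoC, started from rest, cycles forever.

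**Keywords:** Adaptive Momentum · Heavy Ball · Convex Optimization · Last-Iterate Convergence · Cycles

## 1 Introduction

The Heavy Ball method [15] gives the same weight to the previous update whether or not that update still points downhill. Rashidi, Ahmadi, An and Wang [16] proposed AMoC, which raises this weight when the update agrees with the negative gradient and lowers it otherwise. A parameter $\beta$ sets the strength of the effect.

Their convergence theorem treats AMoC as a perturbation of Heavy Ball. One fixes a horizon $T$, takes $\beta$ small enough for that horizon, and obtains a bound for an average of the iterates. The theorem therefore does not establish convergence for any fixed $\beta>0$. The last-iterate analysis of Sun et al. [17] does not fill this gap, because it needs a non-increasing coefficient that stays away from one.

In this work, we find exactly which pairs $(\mu,\beta)\in[0,1)\times[0,1]$ admit a convergence guarantee. They are the pairs with $\mu(1+\beta)\le1$. For all of them we prove a last-iterate bound that is uniform in $\beta$. For every other pair we construct a cycle at every learning rate, however small. Heavy Ball behaves differently, since its cycles disappear once the learning rate is small enough [7].

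Section 2 recalls the algorithm and its known guarantee. Section 3 explains the role of the angle. Section 4 states the results, Section 5 discusses related work, and Section 6 locates published parameter settings relative to the threshold. The convergence proofs are in Appendix A and the cycles are constructed in Appendix B.

## 2 Background

Let $f:\mathbb R^D\to\mathbb R$ be convex with $L$-Lipschitz gradient and a minimizer $\theta^*$. Throughout, $\mu\in[0,1)$ and $\beta\in[0,1]$. We write $x_+=\max(x,0)$ and
$$\gamma_-=\mu(1-\beta),\qquad \gamma_+=\mu(1+\beta).$$

**AMoC.** Starting from $\theta_1$ and $d_1=0$, with learning rate $\epsilon>0$, the method computes $g_t=\nabla f(\theta_t)$ and
$$\gamma_t=\mu(1+\beta c_t),\qquad d_{t+1}=\gamma_td_t-\epsilon g_t,\qquad \theta_{t+1}=\theta_t+d_{t+1}.\tag{1}$$
Here $c_t=\cos\phi_t=-g_t\cdot d_t/(\|g_t\|\|d_t\|)$, and we set $c_t=0$ if either vector vanishes. Thus $0\le\gamma_-\le\gamma_t\le\gamma_+$, and $\beta=0$ gives Heavy Ball.

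**The known guarantee.** The analysis in [16] uses the sequence
$$\lambda_{k+1}=\frac{\lambda_k}{\gamma_k}-1,\qquad \lambda_1=\frac{\gamma_-}{1-\gamma_-}.\tag{2}$$
It assumes $\gamma_+<1$ and $\epsilon<\gamma_+/(L\lambda_1)$, and takes $\beta$ so small that $\lambda_1,\dots,\lambda_{T+1}$ are positive. The stated bound, for a weighted average $\tilde\theta_T$, is
$$f(\tilde\theta_T)-f(\theta^*)\le\frac{\|\theta_1-\theta^*\|^2}{2T(1+\lambda_{T+1})}\Big(\frac1\epsilon+\frac{\lambda_1^2L}{\mu}\Big).\tag{3}$$

## 3 The Adaptive Coefficient as Friction

We view $1-\gamma_t$ as friction. If $\gamma_+\le1$, then $\mu\beta\le1-\mu$, so
$$\gamma_t\ge0,\qquad 1-\gamma_t\ge(1-\mu)\big(1-(c_t)_+\big).\tag{4}$$
Friction can vanish, but only when the method moves exactly downhill. By convexity, a direction that leads away from a minimizer makes a positive angle with the negative gradient, so it meets friction. A quantitative form of this observation will keep the iterates bounded.

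If $\gamma_+>1$, there is a cone of directions around $-g_t$ in which friction is negative. An arbitrarily small gradient can then produce a large velocity. We will use small gradients to steer the method around a closed path, and the velocity gained on the way to return it to its initial height.

## 4 Convergence Analysis

Replacing $f$ by $\epsilon f$ leaves the iterates unchanged if we also set the learning rate to one. The definition and the two lemmas below use this normalization, in which the Lipschitz constant is $\ell=\epsilon L$. Put $b=1-\mu$ and $F_k=f(\theta_k)-f(\theta^*)$. In this section, $C$ denotes absolute constants.

**Definition.** *With $a=\sqrt b/2$, the energy sequence is $E_1=2F_1$ and*
$$E_{k+1}=(1+a)F_k+\frac{\gamma_k^2}{2}\|d_k\|^2+\Big(-\gamma_k\,g_k\cdot d_k-\frac{\|g_k\|^2}{a}\Big)_+ .\tag{5}$$

The last term is active during fast downhill motion, when friction may be absent.

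**Lemma 1.** *Suppose that (4) holds and $\ell\le b/50$. Then, for all $k\ge1$,*
$$\tfrac15\big(F_k+\|d_k\|^2\big)\le E_k\le4\big(F_k+\|d_k\|^2\big),\tag{6}$$
$$\Delta_k:=(1-\gamma_k)\|d_k\|^2+\|g_k\|^2+\sqrt b\,\|g_k\|\|d_k\|\le20(E_k-E_{k+1}).\tag{7}$$

*Proof.* See Appendix A.

The next lemma bounds the time needed to halve the energy, and the outward motion during that time. We set $\theta_0=\theta_1$.

**Lemma 2.** *Under the same assumptions, suppose that $v/2<E_k\le v$ for $m\le k\le n$, and that $\|\theta_k-\theta^*\|\le R$ for $m-1\le k\le n$. Then*
$$n-m+1\le\frac{CR^2}{v},\qquad \sum_{k=m}^n\big((\theta_k-\theta^*)\cdot d_k\big)_+\le CR^{5/3}b^{-5/6}v^{1/6}.\tag{8}$$

*Proof.* See Appendix A.

In the second bound, the power of $R$ is below two and the power of $v$ is positive. These two facts control the whole trajectory without any assumption on the level sets. We now return to the original scaling.

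**Theorem 1.** *Let $f$ be convex with $L$-Lipschitz gradient and a minimizer $\theta^*$. Suppose that $\mu(1+\beta)\le1$ and $0<\epsilon\le\frac{1-\mu}{50L}$. Then AMoC satisfies, for every $T\ge1$,*
$$f(\theta_T)-f(\theta^*)\le\frac{C\|\theta_1-\theta^*\|^2}{T}\Big(\frac1\epsilon+\frac{L}{(1-\mu)^5}\Big).\tag{9}$$
*Moreover, $\theta_T$ converges to a minimizer and $f(\theta_T)-f(\theta^*)=o(1/T)$. If $f$ is $\sigma$-strongly convex, then*
$$f(\theta_T)-f(\theta^*)\le4\cdot2^{-\epsilon\sigma T/C}\big(f(\theta_1)-f(\theta^*)\big).$$
*The same conclusions hold for every choice of coefficients $\gamma_t$ that satisfies (4).*

*Proof.* See Appendix A.

The condition on $\mu$ and $\beta$ cannot be relaxed, even under strong convexity.

**Theorem 2.** *Suppose that $\mu(1+\beta)>1$. For every $\epsilon>0$ and $L>0$, there are a finite dimension $D$, a strongly convex $f:\mathbb R^D\to\mathbb R$ with $L$-Lipschitz gradient, and a point $\theta_1$, such that the AMoC iterates from $\theta_1$ and $d_1=0$ are periodic and never visit the minimizer.*

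*Proof.* See Appendix B.

Together, the theorems show that **some positive learning rate makes AMoC converge on all $L$-smooth convex functions with a minimizer if and only if $\mu(1+\beta)\le1$.**

Strictly below the threshold, more standard arguments give an explicit bound. It allows larger learning rates when $\beta$ is small, but degenerates as $\gamma_+\to1$.

**Proposition.** *Let $f$ be as in Theorem 1. If $\gamma_+<1$ and $0<\epsilon<2(1-\gamma_+)/L$, then for every $T\ge1$,*
$$f(\theta_T)-f(\theta^*)\le\frac{(1-\gamma_-)\|\theta_1-\theta^*\|^2}{2T}\Big(\frac1\epsilon+\frac{3L}{(1-\gamma_+)\big(2(1-\gamma_+)-\epsilon L\big)}\Big).\tag{10}$$

*Proof.* See Appendix A.

As $\beta\to0$, the learning rate limit for (3) tends to $(1-\mu)/L$, while the limit for (10) tends to $2(1-\mu)/L$. So the small-$\beta$ regime of [16] is covered in full, now for the last iterate and for all horizons at once.

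## 5 Related Work

We group the closest results into three parts.

### 5.1 Convergence of Heavy Ball

Ghadimi et al. [7] prove an $O(1/T)$ rate for averaged Heavy Ball iterates, and (3) adapts their argument. Sun et al. [17] prove a last-iterate $O(1/T)$ rate for coercive objectives and non-increasing coefficients below one. Alvarez and Attouch [1] treat variable coefficients bounded away from one in an inertial proximal method. We borrow their idea of summing the positive increments of the squared distance to a solution.

Our Proposition combines the classical Heavy Ball energy, as used in [17], with tail products of the coefficients, as used by Attouch and Cabot [3]. That argument needs a uniform lower bound on the friction. Theorem 1 needs no such bound, no monotonicity and no coercivity.

### 5.2 State-Dependent Momentum

Gradient restart [12] resets the momentum according to the sign of the inner product that AMoC uses. Moursi et al. [10] and Bao et al. [4] study its guarantees and limitations for Nesterov's method. Attouch, Boţ and Csetnek [2] analyse inertial dynamics with closed-loop damping. These works concern iterations different from (1). We are not aware of an earlier convergence theorem for (1) at $\gamma_+=1$, or of a counterexample covering all $\gamma_+>1$.

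### 5.3 Cycles

Lessard et al. [9] found a strongly convex function on which Heavy Ball cycles. Goujaud et al. [8] used cycles to rule out acceleration. Pasechnyuk-Vilensky and Takáč [14] give an exact dimension-uniform convergence criterion for constant parameters on strongly convex functions. These results concern constant momentum, and the cycles of [8, 14] are built from rotations.

Like [8, 14], we rely on the interpolation theorem of Taylor et al. [18]. Our orbit instead follows a polygon along which the gradients have widely separated magnitudes. The polygon is related in spirit to the relaxed self-contracted curves of Daniilidis et al. [5], although we use no result about them. Fotopoulos et al. [6] study Heavy Ball cycles in dimension one, whereas our dimension depends on the parameters.

## 6 Parameter Settings

Table 1 lists the AMoC settings from the convex experiments of [16].

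Table 1: Published settings relative to the threshold.

| Problem | $\mu$ | $\beta$ | $\mu(1+\beta)$ | Worst case for these parameters |
|---|---|---|---|---|
| Ridge Regression | 0.9 | 0.1 | 0.99 | converges for small $\epsilon$ |
| Smooth-BPDN | 0.9 | 1 | 1.8 | cycles for every $\epsilon$ |
| Anisotropic Bowl | 0.99 | 1 | 1.98 | cycles for every $\epsilon$ |

Theorem 2 does not contradict the fast convergence reported in the last two settings. It shows that any explanation of that behaviour must use more than smoothness and strong convexity.

## 7 Conclusions

We showed that $\mu(1+\beta)\le1$ is the exact condition for AMoC to admit a dimension-free convergence guarantee. Up to and including this threshold, the last iterate converges at rate $O(1/T)$ uniformly in $\beta$. Beyond it, the method can cycle at any learning rate. We did not optimize the constant $50$ or the power of $1-\mu$ in Theorem 1. The lookahead variant AMoC-N, stochastic gradients and the threshold in a fixed dimension are not covered here.

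## A Proofs

We normalize to $\epsilon=1$ and $\ell=\epsilon L$, and put $x_k=\theta_k-\theta^*$. The symbol $\lesssim$ hides absolute constants only. We use the standard inequalities [11, Theorem 2.1.5]
$$\frac{\|\nabla f(x)-\nabla f(y)\|^2}{2\ell}\le f(x)-f(y)-\nabla f(y)\cdot(x-y)\le\frac\ell2\|x-y\|^2.\tag{11}$$
In particular, $\|g_k\|^2\le2\ell F_k$, $F_k\le g_k\cdot x_k$ and $2F_1\le\ell\|x_1\|^2$.

### A.1 Proof of Lemma 1

Let $\Lambda=1/a+1/2$. Since $d_{k+1}+g_k=\gamma_kd_k$, we have $E_{k+1}=\max(U_k,V_k)$, where
$$U_k=(1+a)F_k+\tfrac12\|d_{k+1}+g_k\|^2,\qquad V_k=(1+a)F_k+\tfrac12\|d_{k+1}\|^2-\Lambda\|g_k\|^2.$$
Fix $k\ge2$ and drop the index from $g_k,d_k,\gamma_k,c_k$. Put
$$P=-g\cdot d,\qquad X=(1-\gamma)\|d\|^2,\qquad\delta=g-g_{k-1}.$$
By (11),
$$(1+a)(F_k-F_{k-1})\le-(1+a)P-\frac{\|\delta\|^2}{2\ell}.$$
We claim that
$$E_k-E_{k+1}\ge\tfrac1{10}\big(X+\|g\|^2+aP_+\big).\tag{12}$$

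*Case 1: $V_k>U_k$.* Then $\gamma P>\|g\|^2/a$, so $aP\ge\|g\|^2$. We expand $\|d_{k+1}\|^2=\gamma^2\|d\|^2+2\gamma P+\|g\|^2$ and $\|g_{k-1}\|^2=\|g-\delta\|^2$. Using $0\le\gamma\le1$ and $P\ge0$, we get
$$E_{k+1}-E_k\le V_k-V_{k-1}\le-\frac X2-aP+\frac{\|g\|^2}2+2\Lambda\|g\|\|\delta\|-\Big(\frac1{2\ell}-\Lambda\Big)\|\delta\|^2.$$
Here $\Lambda\le2.5/\sqrt b$ and $\frac1{2\ell}-\Lambda\ge22.5/b$. Maximizing over $\|\delta\|$ bounds the last two terms together by $\frac{6.25}{22.5}\|g\|^2\le0.3\|g\|^2$. The right side is therefore at most $-X/2-aP+0.8\|g\|^2$, and $aP\ge\|g\|^2$ gives (12).

*Case 2: $V_k\le U_k$.* Expanding $\|d+g-\delta\|^2$ gives
$$\begin{aligned}E_{k+1}-E_k\le U_k-U_{k-1}&\le-\frac X2-aP-\frac{\|g\|^2}2+\delta\cdot(d+g)-\frac{\|\delta\|^2}{2\ell}\\&\le-\frac{X+\|g\|^2}2-aP+\ell\big(\|d\|^2+\|g\|^2\big).\end{aligned}$$
Let $y=\gamma c_+$. The case assumption gives $y\|d\|\le\|g\|/a$. Also $1-y\le(1-\gamma)+(1-c_+)$, so (4) gives $b(1-y)\|d\|^2\le2X$. Since $1\le2(1-y)+y^2$, it follows that
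$$b\|d\|^2\le4X+4\|g\|^2.$$
Hence $\ell(\|d\|^2+\|g\|^2)\le(X+\|g\|^2)/10$. If $P<0$, then (4) gives $b\|d\|^2\le X$, so $a|P|\le(X+\|g\|^2)/4$. For either sign of $P$ we obtain (12), because $\frac12-\frac14-\frac1{10}\ge\frac1{10}$.

By (4) again,
$$\sqrt b\,\|g\|\|d\|=2aP_++\sqrt b\,(1-c_+)\|g\|\|d\|\le2aP_++\tfrac12(X+\|g\|^2).$$
Together with (12), this proves (7) for $k\ge2$. For $k=1$, we have $E_1-E_2=(1-a)F_1\ge F_1/2$ and $\Delta_1=\|g_1\|^2\le F_1$.

It remains to prove (6), which is clear for $k=1$. For $k\ge2$, the lower bound follows from $F_k\le E_{k+1}\le E_k$ and
$$\|d_k\|^2\le2\|d_k+g_{k-1}\|^2+2\|g_{k-1}\|^2\le4U_{k-1}\le4E_k.$$
For the upper bound, both $U_{k-1}$ and $V_{k-1}$ are at most $2F_{k-1}+\|d_k\|^2$. By (11),
$$F_{k-1}\le F_k+\|g_k\|\|d_k\|+\tfrac\ell2\|d_k\|^2\le2F_k+\|d_k\|^2.\qquad\square$$

### A.2 Proof of Lemma 2

All sums run over $m\le k\le n$, and $N=n-m+1$. Lemma 1 gives $\sum\Delta_k\le20v$ and $F_k+\|d_k\|^2\ge v/8$ in this range. It also gives $\|d_k\|\lesssim\sqrt v$ for $m\le k\le n+1$. Moreover,
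$$F_k\le R\|g_k\|,\qquad\|d_{k+1}-d_k\|\le(1-\gamma_k)\|d_k\|+\|g_k\|\le\sqrt{2\Delta_k}.\tag{13}$$

*Number of steps.* Put $y_k=x_{k-1}\cdot d_k$. Then $|y_m|+|y_{n+1}|\lesssim R\sqrt v$, and
$$y_{k+1}-y_k=\|d_k\|^2+x_k\cdot(d_{k+1}-d_k).$$
Summing, and using (13) and Cauchy–Schwarz, we obtain
$$Nv\lesssim\sum\big(F_k+\|d_k\|^2\big)\lesssim R\sqrt v+R\sum\sqrt{\Delta_k}\lesssim R\sqrt{Nv}.$$
This is the first bound in (8).

*Path length.* Similarly,
$$\|d_{k+1}\|y_{k+1}-\|d_k\|y_k=\|d_k\|^3+x_k\cdot\big(\|d_{k+1}\|d_{k+1}-\|d_k\|d_k\big).$$
The vector in parentheses has norm at most
$$\big(\|d_{k+1}\|+\|d_k\|\big)\|d_{k+1}-d_k\|\le\big(2\|d_k\|+\|g_k\|\big)\big((1-\gamma_k)\|d_k\|+\|g_k\|\big)\le\frac{3\Delta_k}{\sqrt b}.$$
Summing gives $\sum\|d_k\|^3\lesssim Rv/\sqrt b$. Also $\sum F_k\|d_k\|\le R\sum\|g_k\|\|d_k\|\lesssim Rv/\sqrt b$. Adding these and using $F_k+\|d_k\|^2\ge v/8$, we find
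$$\sum\|d_k\|\lesssim\frac R{\sqrt b},\qquad\text{and hence}\qquad\sum\|d_k\|^2\lesssim R\sqrt{v/b}.\tag{14}$$

*Outward motion.* Put $s_k=(x_k\cdot d_k)_+$. The identity
$$x_{k+1}\cdot d_{k+1}=\gamma_k\,x_k\cdot d_k-g_k\cdot x_k+\|d_{k+1}\|^2$$
and $g_k\cdot x_k\ge0$ give $s_{k+1}\le\gamma_ks_k+\|d_{k+1}\|^2$. Sum this for $m\le k<n$ and use $(1-\gamma_n)s_n\le s_n$. This yields
$$\sum(1-\gamma_k)s_k\le s_m+\sum\|d_k\|^2\lesssim R\sqrt{v/b}.\tag{15}$$
If $c_k>0$, then $g_k\cdot x_k\ge0$ also gives
$$x_k\cdot\frac{d_k}{\|d_k\|}\le x_k\cdot\Big(\frac{d_k}{\|d_k\|}+\frac{g_k}{\|g_k\|}\Big)\le R\sqrt{2(1-c_k)}.$$
If $c_k\le0$, we use $s_k\le R\|d_k\|$. In both cases (4) yields $s_k^2\le2R^2\|d_k\|^2(1-\gamma_k)/b$. Multiply by $s_k$, take cube roots and apply Hölder's inequality:
$$\sum s_k\le\Big(\frac{2R^2}b\Big)^{1/3}\Big(\sum\|d_k\|\Big)^{2/3}\Big(\sum(1-\gamma_k)s_k\Big)^{1/3}.$$
Inserting (14) and (15) proves the second bound in (8). $\square$

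### A.3 Proof of Theorem 1

If $E_k=0$, the method rests at a minimizer from time $k$ on, and $s_i=0$ for $i\ge k$. The other indices split into the intervals
$$I_j=\{k:v_j/2<E_k\le v_j\},\qquad v_j=2^{-j}E_1,\quad j\ge0.$$

*Boundedness.* Let $R_T=\max_{k\le T}\|x_k\|$. We have $\|x_k\|^2-\|x_{k-1}\|^2\le2s_k$. Apply Lemma 2 to each nonempty $I_j\cap[1,T]$ and sum the geometric series:
$$R_T^2\le\|x_1\|^2+CR_T^{5/3}b^{-5/6}E_1^{1/6}.$$
Young's inequality and $E_1\le\ell\|x_1\|^2$ give
$$R^2:=\sup_k\|x_k\|^2\lesssim\|x_1\|^2\big(1+\ell b^{-5}\big).$$
The same summation now shows that $\sum_{k\ge1}s_k<\infty$.

*Rate.* By Lemma 2, each $I_j$ is finite and $v_j|I_j|\lesssim R^2$. For $T\in I_j$,
$$TF_T\le Tv_j\le\sum_{i\le j}2^{i-j}\,v_i|I_i|\lesssim R^2.\tag{16}$$
Dividing by $\epsilon$ to undo the normalization gives (9).

*Convergence of the iterates.* We conclude in the manner of Opial [13]. The positive increments of $\|x_k\|^2$ are summable, so $\|\theta_k-\theta^*\|$ converges, and this holds for every minimizer $\theta^*$. The bounded sequence $\theta_k$ has a cluster point, which is a minimizer by (9). Choosing it as $\theta^*$ gives $x_k\to0$.

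With this choice, Lemma 2 applies to $I_j$ with a radius that tends to zero as $j\to\infty$. Thus $v_j|I_j|\to0$, and (16) gives $TF_T\to0$.

*Strong convexity.* In the normalized problem, $\|x_k\|^2\le2F_k/(\epsilon\sigma)$. Both $F_k$ and $F_{k-1}$ are at most $E_k$, so Lemma 2 applies to $I_j$ with $R^2=2v_j/(\epsilon\sigma)$. Hence $|I_j|\le C/(\epsilon\sigma)$. For $T\in I_j$ we get $j+1\ge\epsilon\sigma T/C$, and $F_T\le2^{1-j}F_1$ gives the linear rate.

The only property of $\gamma_k$ used in A.1–A.3 is (4). $\square$

### A.4 Proof of the Proposition

Let $G_k=F_k+\frac{\gamma_+}2\|d_k\|^2$. Substitute $g_k=\gamma_kd_k-d_{k+1}$ in the upper bound of (11), and use $\gamma_k\,d_k\cdot d_{k+1}\le\frac{\gamma_+}{2}(\|d_k\|^2+\|d_{k+1}\|^2)$. This gives
$$G_{k+1}\le G_k-\big(1-\gamma_+-\tfrac\ell2\big)\|d_{k+1}\|^2.$$
So $G_k$ is non-increasing and
$$S:=\sum_k\|d_k\|^2\le\frac{\ell\|x_1\|^2}{2(1-\gamma_+)-\ell}.$$

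We solve the recursion in (2) from infinity, instead of prescribing its first term. Put $\lambda_k=\sum_{j\ge k}\gamma_k\cdots\gamma_j$. Then
$$\lambda_k=\gamma_k(1+\lambda_{k+1}),\qquad\frac1{1-\gamma_-}\le1+\lambda_k\le\frac1{1-\gamma_+}.$$
Let $u_k=\|x_k\|^2-\|x_{k-1}\|^2$ and $J_k=\|x_k\|^2+\lambda_ku_k$. We have
$$u_{k+1}=\gamma_k(u_k+\|d_k\|^2)-2g_k\cdot x_k+\|d_{k+1}\|^2,$$
and therefore
$$J_{k+1}\le J_k+\lambda_k\|d_k\|^2+(1+\lambda_{k+1})\big(\|d_{k+1}\|^2-2F_k\big).$$
Now $J_1=\|x_1\|^2$. Also $J_k=\|x_k+\lambda_kd_k\|^2-\lambda_k(1+\lambda_k)\|d_k\|^2$ and $d_k\to0$, so $\liminf J_k\ge0$. Summing gives
$$\frac2{1-\gamma_-}\sum_kF_k\le\|x_1\|^2+\frac{1+\gamma_+}{1-\gamma_+}S.$$
Consequently,
$$TF_T\le\sum_kG_k\le\frac{1-\gamma_-}2\Big(\|x_1\|^2+\frac{3S}{1-\gamma_+}\Big).$$
Dividing by $\epsilon$ gives (10). $\square$

## B Construction of the Cycles

We again take $\epsilon=1$, and $\ell>0$ is arbitrary. Dividing the resulting function by $\epsilon$ gives Theorem 2. Since $\gamma_+>1$, the number $c_*=(1-\mu)/(\mu\beta)$ lies in $(0,1)$. The coefficient equals one at the angle $\phi_*=\arccos c_*$.

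Fix a unit vector $e$. We call $\mathbb Re$ the *axis* and $e\cdot x$ the *depth* of $x$. The orbit will leave the origin along the axis, descend around a polygon, and return along the axis fast enough to climb back to the origin.

### B.1 Preliminaries

A *state* is a pair $(x,d)$ consisting of an iterate and the previous update. For $g,d\ne0$, put
$$\Gamma(g,d)=\mu\Big(1-\beta\frac{g\cdot d}{\|g\|\|d\|}\Big).$$
A step with gradient $g$ maps $(x,d)$ to $(x',d')$, where $d'=\Gamma(g,d)d-g$ and $x'=x+d'$. Steps are preserved by translating positions, and by applying a common orthogonal map or dilation to positions, updates and gradients. A step with positive coefficient can be run backward:
$$x=x'-d',\qquad d=\frac{d'+g}{\Gamma(g,d'+g)}.\tag{17}$$

We use the following interpolation theorem [18, Theorem 4]. Let $0\le\sigma<\ell$. Finitely many triples $(x_i,g_i,f_i)$ are the points, gradients and values of a $\sigma$-strongly convex function with $\ell$-Lipschitz gradient if and only if, for all $i,j$,
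$$f_i-f_j-g_j\cdot(x_i-x_j)\ge\frac{\frac1\ell\|g_i-g_j\|^2+\sigma\|x_i-x_j\|^2-\frac{2\sigma}\ell(g_i-g_j)\cdot(x_i-x_j)}{2(1-\sigma/\ell)}.$$
Call two triples *compatible* if
$$f_i-f_j-g_j\cdot(x_i-x_j)-\frac{\|g_i-g_j\|^2}{2\ell}>0\tag{18}$$
holds in both orders. This is an open condition. By the theorem with small $\sigma>0$, finitely many pairwise compatible triples have a strongly convex interpolant with $\ell$-Lipschitz gradient. Triples taken at distinct points from a quadratic with Hessian $\sigma I$, where $0<\sigma<\ell$, are compatible.

### B.2 Turning under a Constant Gradient

**Definition.** *A triple of unit vectors $(u,v,u')$ is a turn with angles $0<\alpha<\phi_*<\psi<\pi$ if the following two conditions hold.*

1. *For a unit vector $\nu\perp v$, we have $u=\cos\psi\,v+\sin\psi\,\nu$ and $u'=\cos\alpha\,v+\sin\alpha\,\nu$.*
2. *There is a trajectory $(x_k,d_k)_{k\in\mathbb Z}$ with constant gradient $-v$, positive coefficients and $d_k\cdot\nu>0$, such that*
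$$\Big(\frac{d_k}{\|d_k\|},\frac{\|d_{k+1}\|}{\|d_k\|}\Big)\to\begin{cases}(u,r_-)&\text{as }k\to-\infty,\\(u',r_+)&\text{as }k\to+\infty,\end{cases}\qquad0<r_-<1<r_+.$$

Orthogonal images of turns are turns, and every turn satisfies $v\cdot u'>c_*$.

**Lemma 3.** *Every value of $\psi$ in $(\phi_*,\pi)$ is attained by a turn. Every value of $\psi-\alpha$ in $(0,\pi)$ is attained by a turn.*

*Proof.* Write $d_k=w_k(\zeta_kv+\nu)$ with $w_k>0$. The iteration becomes
$$w_{k+1}=\gamma(\zeta_k)w_k,\qquad\zeta_{k+1}=\zeta_k+\frac1{w_{k+1}},\qquad\gamma(\zeta)=\mu\Big(1+\frac{\beta\zeta}{\sqrt{1+\zeta^2}}\Big).$$
The function $\gamma$ is positive and strictly increasing, and it equals one at $\zeta_*=\cot\phi_*$. Start from $\zeta_0=\zeta_*$ and $w_0=w$, and solve the recursion in both time directions. Then $\zeta_k$ is increasing, $\zeta_{\pm1}=\zeta_*\pm1/w$, and $w_k\ge w$ for all $k$.

For $k\ge1$ we have $w_{k+1}\ge\gamma(\zeta_*+1/w)w_k$. For $k\le-1$ we have $w_k\ge w_{k+1}/\gamma(\zeta_*-1/w)$. So $w_k$ grows geometrically in both directions, locally uniformly in $w$. The limits $\zeta_{\pm\infty}$ are therefore finite and continuous in $w$. They define a turn with
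$$\cot\psi=\zeta_{-\infty},\qquad\cot\alpha=\zeta_{+\infty},\qquad r_\pm=\gamma(\zeta_{\pm\infty}).$$

As $w\to0$, we have $\zeta_{\pm\infty}\to\pm\infty$, so $(\psi,\alpha)\to(\pi,0)$. For the limit $w\to\infty$, fix $\tau>0$. The first term exceeding $\zeta_*+\tau$, if there is one, is at most $\zeta_*+\tau+1/w$. The later increments sum to at most $1/\big(w(\gamma(\zeta_*+\tau)-1)\big)$. Hence $\zeta_{+\infty}\to\zeta_*$. The same argument backward, with ratio $1/\gamma(\zeta_*-\tau)$, gives $\zeta_{-\infty}\to\zeta_*$. So $(\psi,\alpha)\to(\phi_*,\phi_*)$, and the intermediate value theorem proves both claims. $\square$

### B.3 A Descending Polygon

**Lemma 4.** *Let $p_0,p_1,Z,A$ be points of the axis with positive, strictly increasing depths. In some finite-dimensional Euclidean space containing the axis, there is a polygonal path*
$$p_0,\ p_1,\ \dots,\ p_n,\ p_{n+1}=A,\ p_{n+2}=Z,$$
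*with unit edge directions $u_i$ from $p_i$ to $p_{i+1}$, that has the following properties.*

*(a) For $1\le i\le n+1$, there is a turn $(u_{i-1},v_i,u_i)$ with $v_i\cdot(p_j-p_i)>0$ for all $j>i$.*

*(b) For $0\le i\le n+1$, there is a unit vector $w_i$ with $w_i\cdot u_i>c_*$ and $w_i\cdot(p_j-p_{i+1})\ge0$ for all $j>i$. Moreover, $w_0=e$ and $w_{n+1}=-e$.*

*Proof.* Let $e_0=e,e_1,e_2,\dots$ be orthonormal. Only finitely many will be used. Below, $Y$ ranges over the segment $[Z,A]$.

*The first turn.* We have $u_0=e$. Take a turn with $\psi\in(\phi_*,\pi/2)$. Place it in $\operatorname{span}(e_0,e_1)$ so that both coordinates of $v_1$ and $u_1$ are positive. Then $v_1\cdot(Y-p_1)>0$. Choose $p_2$ on the ray from $p_1$ in direction $u_1$, so close to $p_1$ that $v_1\cdot(Y-p_2)>0$. Put $w_0=e$ and $w_1=v_1$.

*Moving away from the axis.* Fix a turn with $\psi=\pi/2$, and let $\alpha$ be its other angle. Fix $\kappa\in(0,1)$ with $(\cos\alpha-\kappa)/(1+\kappa)>c_*$. Suppose that $p_i$ has been constructed, where $i\ge2$, and that the following hold:

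- For $1\le j<i$, the vectors $p_{j+1},u_j,v_j,w_j$ lie in $\operatorname{span}(e_0,\dots,e_j)$.
- For $1\le j<i$, the direction $u_j$ has positive inner product with every $e_k,v_k,w_k$ defined with $k\le j$.
- For $1\le j<i$, we have $v_j\cdot(Y-p_j)>0$ and $w_j\cdot(Y-p_{j+1})>0$.

The line $p_i+\mathbb Ru_{i-1}$ meets $\operatorname{span}(e_0,\dots,e_{i-2})$ only at $p_{i-1}$. This point is not in $[Z,A]$, because it is either $p_1$ or off the axis. So the line misses $[Z,A]$. Projecting along $u_{i-1}$ and separating, we find $\xi\in\operatorname{span}(e_0,\dots,e_{i-1})$ with $\xi\perp u_{i-1}$ and $\xi\cdot(Y-p_i)>0$. Put
$$v_i=\frac{e_i+\tau\xi}{\|e_i+\tau\xi\|},\qquad u_i=\cos\alpha\,v_i+\sin\alpha\,u_{i-1},$$
where $\tau>0$. Then $(u_{i-1},v_i,u_i)$ is a turn and $v_i\cdot(Y-p_i)>0$. For small $\tau$, the vector $u_i$ has positive inner product with all earlier $e_k,v_k,w_k$, and $u_i\cdot e_i\ge\frac12\cos\alpha$.

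Let $R_i>0$ be the distance from $p_i$ to the axis, and let $\nu_i$ be the unit vector pointing from $p_i$ to its projection on the axis. Put
$$w_i=\frac{v_i+\kappa\nu_i}{\|v_i+\kappa\nu_i\|},\qquad p_{i+1}=p_i+\frac{\kappa R_i}2u_i.$$
The choice of $\kappa$ gives $w_i\cdot u_i>c_*$. Also,
$$(v_i+\kappa\nu_i)\cdot(Y-p_{i+1})\ge\kappa R_i-(1+\kappa)\frac{\kappa R_i}2>0.$$
This continues the induction. All coordinates of the vertices are nonnegative and non-decreasing, so
$$R_{i+1}^2\ge R_i^2\big(1+\kappa^2\cos^2\alpha/16\big).$$
We stop at an index $n$ for which $R_n$ is large enough for the next step.

*The return.* Put $u_n=(A-p_n)/\|A-p_n\|$ and $u_{n+1}=w_{n+1}=-e$. The vector $u_n$ is not parallel to $u_{n-1}$, because the line above misses $A$. It is not parallel to $e$ either. So Lemma 3 supplies turns at $p_n$ and at $A$. They satisfy
$$v_n\cdot(Y-p_n)\ge c_*R_n-\|A-Z\|>0,\qquad v_{n+1}\cdot(Z-A)>0.$$
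Let $w_n$ be the normalization of $u_n-(u_n\cdot e)_+e$. Then $w_n\cdot(Z-A)\ge0$. Since $u_n\cdot e\le\|A\|/R_n$, we have $w_n\cdot u_n>c_*$ for large $R_n$.

This verifies (a) and (b) when $p_j$ is $A$ or $Z$, the case of $w_0=e$ being immediate. For $j\le n$, they follow from the second induction property. $\square$

### B.4 Leaving and Reaching Rest

The next lemma builds the top of the orbit. It also absorbs small errors, which will let us close the orbit exactly.

**Lemma 5.** *In any Euclidean space containing the axis, there are a number $h>0$ and states*
$$S_{\rm out}=(ze,\,a_0e),\qquad S_{\rm in}=(y_0e,\,-(y_1-y_0)e),$$
*with $z>h$, $a_0>0$ and $0\le y_0<h<y_1$, all independent of the ambient dimension, that have the following properties.*

*(a) For every state $S$ near $S_{\rm out}$, there is a finite family of triples, called the core, that depends continuously on $S$. Any two of its triples are identical or compatible.*

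*(b) With the gradients of the core, the run from $(0,0)$ reaches $S$. The run from $S_{\rm in}$ reaches the origin and then repeats the iterates of the run from $(0,0)$.*

*(c) For $S=S_{\rm out}$, each core triple has nonzero gradient and is compatible with $(y,0,0)$ for every $y$ of depth at least $h$.*

*(d) If $\gamma_->0$, extend the sequence by $y_{j+1}-y_j=(y_j-y_{j-1})/\gamma_-$. Then $z\ne y_j$ for all $j$. If $\gamma_-=0$, then $y_1>h$ can be chosen freely without changing the core.*

*Proof.* First take the constant gradient $-e$. The run from $(0,0)$ has depths $z_0=0$, $z_1=1$, $z_2=2+\gamma_+,\dots$, with
$$z_{k+1}-z_k=\gamma_+(z_k-z_{k-1})+1.$$
If $\gamma_->0$, define incoming depths by $z'_0=0$, $z'_1=1/\gamma_-$ and
$$z'_{k+1}-z'_k=(z'_k-z'_{k-1}+1)/\gamma_-.$$
Traversed in decreasing order, they form a run that reaches the origin and then has update zero. Since $\gamma_-\gamma_+=\mu^2(1-\beta^2)<1$, we have $z'_1>z_1$ and $z'_2>z_2$.

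If $\gamma_-=0$, the only incoming depth we use is $0$. Any arrival at the origin in direction $-e$ is then followed by the state $(e,e)$, exactly as in the run from rest.

The depth sequences grow geometrically, so their union has arbitrarily long gaps. Choose $H>z_2$ such that $[H-1/\ell,H+1/\ell]$ contains none of their terms, and put $h=H+1/\ell$. The core points are those of depth below $H$. Give them the values and gradients of $W(x)=H-e\cdot x$. For a core point $x$ and a triple $(y,0,0)$ with $e\cdot y\ge h$, the two expressions (18) are
$$H-e\cdot x-\frac1{2\ell}>0,\qquad e\cdot y-H-\frac1{2\ell}>0.$$

Now add $\frac\sigma2\|x\|^2$ to $W$, with small $\sigma\in(0,\ell)$. Recompute the two finite runs, each up to its first point beyond depth $h$. They stay on the axis and change continuously with $\sigma$. Distinct core points now carry compatible triples. We have $z_1=1$, $z_2=2+\gamma_+-\sigma$ and, when it is defined, $z'_1=1/\gamma_-$. So we can choose $\sigma$ such that $z_1$ and $z_2$ differ from all incoming depths.

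Let $S^0$ be the first outgoing state beyond the core. Let $S_{\rm in}$ be the first incoming state in the core. If $\gamma_-=0$, this is $(0,-y_1e)$ for any $y_1>h$.

Given $S$ near $S^0$, run (17) backward with $\nabla W$ until the position $x_2$ near $z_2e$ is determined, and call the next position $x_3$. Keep $x_0=0$, $x_1=e$ and the incoming run unchanged. Keep the values of $W$ at all points, and its gradients except at $x_1$ and $x_2$. At these two points, choose gradients that solve
$$\Gamma(g_k,x_k-x_{k-1})(x_k-x_{k-1})-g_k=x_{k+1}-x_k,\qquad k=1,2.$$
At the unperturbed solution the cosine is maximal, so the derivative of the left side with respect to $g_k$ is $-I$. The implicit function theorem gives locally unique solutions that are continuous in $S$. The points $x_1,x_2$ were distinct from all other core points, so their triples remain compatible with all others. This proves (a) and (b) near $S^0$.

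If both components of $S$ lie on the axis, then so does the whole core, and its gradients are negative multiples of $e$. Compatibility with $(y,0,0)$ then depends only on the depth of $y$, and it suffices to check depth $h$. It therefore persists for small $\sigma$ and for such $S$ near $S^0$. Choose $S_{\rm out}$ among these states, with depth outside the discrete set $\{y_j\}$ when $\gamma_->0$. This proves (c) and (d). $\square$

### B.5 Proof of Theorem 2

We need an elementary spacing fact. Let $\kappa>1$, $a,a'>0$ and $\Lambda>(a+a')/(\kappa-1)$. Then there is a positive sequence $t_0=a,t_1,\dots,t_N=a'$ with
$$\kappa^{-1}\le t_k/t_{k-1}\le\kappa,\qquad t_1+\dots+t_{N-1}=\Lambda.\tag{19}$$
Indeed, for fixed $N$ the sequences with these endpoints and ratio bounds form a convex set. For large $N$, this set contains $t_k=\max(a\kappa^{-k},a'\kappa^{k-N})$, whose interior sum is below $\Lambda$. It also contains the geometric progression from $a$ to $a'$, whose interior sum exceeds $\Lambda$. A convex combination gives (19).

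**Step 1: the path.** Take the data of Lemma 5, and fix $\kappa_0>1$ with $[\kappa_0^{-1},\kappa_0]\subset(\mu,\gamma_+)$. By Lemma 5(d), we can choose $J$ with $y_{J+1}$ as large as we like, where $J=0$ if $\gamma_-=0$. Put $p_0=ze$ and $B=y_{J+1}e$. Choose $p_1,Z,A$ on the axis so that
$$\max\Big(y_J,\ z+\frac{2a_0}{\kappa_0-1}\Big)<e\cdot p_1<e\cdot Z<y_{J+1},\qquad e\cdot A>y_{J+1}+\frac{2(y_{J+1}-y_J)}{\kappa_0-1}.\tag{20}$$
Apply Lemma 4, and add one more unit vector $e_*$ orthogonal to all vectors of that lemma. Every point of the polygon has depth at least $z>h$.

**Step 2: a limiting run from $S_{\rm out}$ to $S_{\rm in}$.** We describe a run made of finitely many *blocks*. Each block has an entry state, an exit state, a compact set of positions and a unit *normal* $v$. It is a limit, as $m\to0$, of true runs with constant gradient $-mv$. There are three kinds of block.

*Corner blocks.* Consider a vertex $p=p_i$, with $1\le i\le n+1$, and its turn $(u,v,u')$. Translate the trajectory of the turn so that $x_0=0$. Summing the asymptotically geometric updates gives
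$$x_k=\|d_{k+1}\|\Big(\frac{u'}{r_+-1}+o(1)\Big)\quad(k\to+\infty),\qquad x_k=-\|d_k\|\Big(\frac{r_-u}{1-r_-}+o(1)\Big)\quad(k\to-\infty).$$
Fix a small $\rho>0$. For large $N$, put $m=\rho/\|d_{N+1}\|$, and let $M\ge0$ be least with $m\|d_{-M}\|\ge c_*(1-r_-)\rho$. Take the steps made at $x_{-M},\dots,x_N$, dilate them by $m$, and translate them by $p$.

As $N\to\infty$, we have $m\to0$ and $M\to\infty$. Along a subsequence, $m\|d_{-M}\|$ tends to some $\rho'$ with $0<\rho'\le c_*(1-r_-)\rho/r_-$. Put
$$s=\frac{\rho'r_-}{1-r_-}\le c_*\rho,\qquad s'=\frac\rho{r_+-1}.$$
The entry and exit states converge to $(p-su,\ \rho'u)$ and $(p+(s'+\rho)u',\ \rho u')$. The positions at which the steps are made approach the set
$$[p-su,\,p]\cup[p,\,p+s'u']$$
uniformly. This is the position set of the block, and its normal is $v$. The numbers $s,s',\rho'$ are $O(\rho)$.

*Edge blocks.* On edge $i$, consider a single step with previous update in direction $u_i$ and normal
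$$\cos\chi\,w_i+\sin\chi\,e_*,\qquad0<\chi<\pi/2.$$
As $m\to0$, this step multiplies the update by $\mu(1+\beta\cos\chi\;w_i\cdot u_i)$. Since $w_i\cdot u_i>c_*$, these factors fill an open interval containing one. On the first and last edges, the interval is $(\mu,\gamma_+)$.

Each edge has a prescribed initial and final state. The first edge starts at $S_{\rm out}$. The last edge ends with a step made at $B$, which leads to the state $(y_Je,-(y_{J+1}-y_J)e)$. All the other states are given by the adjacent corner blocks.

For small $\rho$, (19) connects the two states of each edge by finitely many steps of the above kind. Here $\Lambda$ is the distance between the first and last positions at which a step is made. On the first and last edges, the hypothesis of (19) follows from (20). On the other edges it holds because both end speeds are $O(\rho)$. Each of these steps is a block with a single position.

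*Braking blocks.* Finally, we make single steps at $y_Je,\dots,y_1e$ with normal $e$. The motion is in direction $-e$, so the coefficient is $\gamma_-$. By the recursion in Lemma 5(d), the limiting run ends at $S_{\rm in}$. There are no braking blocks when $J=0$, and in particular none when $\gamma_-=0$.

We may assume that no position on the first edge coincides with a braking position. The first one has depth $z\ne y_j$. The last one is deeper than $y_J$ when $\rho$ is small. The others can be moved slightly, because the available factors form an open interval.

**Step 3: ordering the blocks.** List the blocks of the first edge and the braking blocks together, by increasing depth. Then list the remaining blocks in their order along the polygon, and put the point $Z$ last. Write $K_j$ and $n_j$ for the position set and normal of the $j$-th block in this list. For small $\rho$,
$$n_j\cdot(y-x)>0\quad\text{whenever }x\in K_j\text{ and $y$ is $Z$ or lies in a later block.}\tag{21}$$
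There are three cases to check.

- For blocks of the first edge and braking blocks, all later positions are strictly deeper.
- For a block on another edge $i$, (21) follows from Lemma 4(b), because its position lies strictly before $p_{i+1}$.
- For a corner block, later positions on the outgoing edge satisfy $v\cdot(y-x)\ge\rho\,v\cdot u'-s>0$. On subsequent edges, Lemma 4(a) bounds $v\cdot(y-p)$ below by a positive constant independent of $\rho$, while $\|x-p\|=O(\rho)$.

Fix such a $\rho$. By compactness, there are numbers $\tau_j$ and $\omega>0$ such that $\tau_j-n_j\cdot x$ is at least $2\omega$ on $K_j$, and at most $-2\omega$ on later blocks and at $Z$.

**Step 4: a true run.** Give each block a small scale $m_j>0$. For corner blocks, take it from the subsequence in Step 2. Starting at $S_{\rm in}$, we build a run backward in time.

At a single-step block, apply (17) with gradient $-m_jn_j$. At a corner block, use the finite run from Step 2, and move it by a translation, a rotation and a dilation so that its exit state equals the required state. If these two states are close, the map can be chosen close to the identity.

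There are finitely many blocks, and all coefficients are positive. Backward induction therefore shows that, as $\max_jm_j\to0$ and regardless of the ratios between the scales:

- the initial state $S$ of the run tends to $S_{\rm out}$;
- the positions of block $j$ approach $K_j$ uniformly;
- the gradient in block $j$ is a constant $-m_j\tilde n_j$, with $\tilde n_j\to n_j$.

**Step 5: function values.** Give the positions of block $j$ the values and gradients of
$$W_j(x)=m_j(\tau_j-\tilde n_j\cdot x),$$
and give $Z$ the triple $(Z,0,0)$. We treat $Z$ as a last block with zero function and zero scale. When all scales are small, $W_j\ge\omega m_j$ on block $j$, $W_j\le-\omega m_j$ on later blocks, and $\|\tilde n_j\|\le2$. Also $|W_j|\le C_1m_j$ on all blocks, with $C_1$ independent of the scales.

Let $x$ be in block $j$ and $y$ in a later block $i$, with $m_i\le m_j$. The two expressions (18) are at least
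$$W_j(x)-W_i(x)-\frac{8m_j^2}\ell\ \ge\ \omega m_j-C_1m_i-\frac{8m_j^2}\ell,$$
$$W_i(y)-W_j(y)-\frac{8m_j^2}\ell\ \ge\ \omega m_j-\frac{8m_j^2}\ell.$$
Choose $m_1$ small, and then each $m_{j+1}$ small enough relative to $m_j$. Both expressions are then positive, so triples from different blocks are compatible.

Attach the core that Lemma 5 provides for the initial state $S$. As the scales tend to zero, all block values and gradients tend to zero, and the block positions approach a compact set of depth greater than $h$. By Lemma 5(a), Lemma 5(c) and compactness, every core triple is compatible with every block triple, including $(Z,0,0)$, once $m_1$ is small enough. Fix the scales accordingly.

The only remaining pairs lie within a single corner block. Their positions are distinct, since $d_k\cdot\nu>0$ along a turn. Add $\frac{\sigma'}2\|x\|^2$ to every $W_j$, leaving the triple at $Z$ unchanged. Recompute the run backward from $S_{\rm in}$ by (17), with the same number of steps in each block, and use the core for its new initial state. These finitely many triples depend continuously on $\sigma'$. For small $\sigma'\in(0,\ell)$, compatibility across blocks and with the core persists, and Lemma 5(a) still applies within the core. Triples within one block are now compatible too, because they come from a quadratic with Hessian $\sigma'I$.

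**Step 6: conclusion.** After removing duplicates, we have finitely many pairwise compatible triples. They have a strongly convex interpolant $f$ with $\ell$-Lipschitz gradient, and its minimizer is $Z$.

On this function, AMoC started at $\theta_1=0$ with $d_1=0$ passes through the core to $S$. It then follows the blocks to $S_{\rm in}$, returns to the origin, and repeats its iterates by Lemma 5(b). All gradients on this periodic orbit are nonzero, so it never visits the minimizer. $\square$
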